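# A Telescoping Proof for Minimax Online Prediction of a Varying Bernoulli Process

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the online prediction of a binary sequence in competition with the best smooth sequence of logits. Konagayoshi and Watanabe (2019) stated the minimax strategy and minimax regret for this problem under a variational approximation of the logistic loss. We derive their theorem from one telescoping identity. The identity also shows that the theorem needs a condition absent from its original statement, and that this condition is necessary and sufficient. It holds for a constant variational parameter and the usual smoothness penalty, because the absolute row sums of the matrices involved never increase. It can fail when the parameter varies. We also give short proofs of the constant-time prediction formula and of the regret order $T/\sqrt\lambda$, with explicit constants. All proofs are self-contained.

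**Keywords:** online prediction, varying Bernoulli process, minimax regret, equalizer strategy, variational approximation

## 1. Introduction

An online predictor is usually assessed by its regret, the excess of its cumulative loss over that of the best offline predictor (Cesa-Bianchi and Lugosi, 2006). For nonstationary data, it is natural to let the offline predictor move and to charge it for moving. Koolen et al. (2015) solved the resulting game for the squared loss and a quadratic charge. They found a linear minimax strategy, defined by a backward matrix recursion, with regret of order $T/\sqrt\lambda$ for horizon $T$ and regularization parameter $\lambda$. Konagayoshi and Watanabe (2019), abbreviated KW below, carried this approach over to binary data through the quadratic bound of Jaakkola and Jordan (2000) on the logistic loss. Their main result, Theorem 1, gives the value of the game and the optimal prediction after every history. Both works solve a one-round minimax problem and insert its solution into a backward induction. Both then analyze the regret through the closed-form tridiagonal inverse of Hu and O'Connell (1996).

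In this study, we remove both steps. The loss of the candidate strategy telescopes, which gives an exact expression for the regret of *every* strategy. The theorem follows by inspecting signs in that expression. The expression also shows that Theorem 1 of KW is false in the full generality in which it is printed. We prove it for exactly those parameters for which it is true. These include the entire setting of KW's regret analysis and experiments.

The strategy and its recursions are due to Koolen et al. (2015) and KW. Proving optimality through a strategy whose regret does not depend on the data is a classical idea (Shtarkov, 1987). For fixed-design regression, Bartlett et al. (2015) have an exact regret formula of this kind. Their covariate compatibility condition and the data constraints of Koolen et al. (2015) play the same role as our condition.

Section 3 proves the main theorem and the prediction formula. Section 4 gives a counterexample to the unconditional statement and compares the proofs. Appendix A proves the regret bounds.

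## 2. Settings

### 2.1. Definition

In round $t=1,\dots,T$, the learner predicts a logit $a_t\in\mathbb R$, and the adversary then reveals $x_t\in\{0,1\}$. Fix variational parameters $\xi_1,\dots,\xi_T\in\mathbb R$ and put
$$
f_t=\ln\big(e^{\xi_t/2}+e^{-\xi_t/2}\big),\qquad \phi_t=\frac{\tanh(\xi_t/2)}{4\xi_t}>0,
$$
with $\phi_t=1/8$ if $\xi_t=0$. The variational approximation of the logistic loss is
$$
l_t(x_t,a)=-x_ta+\frac a2+f_t+\phi_t(a^2-\xi_t^2)=\phi_ta^2-2y_ta+d_t, \tag{1}
$$
where
$$
y_t=\frac12\Big(x_t-\frac12\Big)\in\Big\{-\frac14,\frac14\Big\},\qquad d_t=f_t-\phi_t\xi_t^2 .
$$
We write $\boldsymbol x_t=(x_1,\dots,x_t)^{\mathrm T}$, $\boldsymbol y_t=(y_1,\dots,y_t)^{\mathrm T}$ and $\boldsymbol\Phi_t=\operatorname{diag}(\phi_1,\dots,\phi_t)$. Empty sums and products of empty vectors are zero.

### 2.2. Regret

Let $\lambda>0$ and let $\boldsymbol K$ be a symmetric positive definite $T\times T$ matrix. The regret is
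$$
R=\sum_{t=1}^T l_t(x_t,a_t)-L^*,\qquad
L^*=\min_{\hat{\boldsymbol a}\in\mathbb R^T}\Big\{\sum_{t=1}^T l_t(x_t,\hat a_t)+\lambda\hat{\boldsymbol a}^{\mathrm T}\boldsymbol K\hat{\boldsymbol a}\Big\}.
$$
The value of the game after the history $\boldsymbol x_t$ is
$$
V(\boldsymbol x_t)=\min_{a_{t+1}}\max_{x_{t+1}}\cdots\min_{a_T}\max_{x_T}\Big\{\sum_{s>t}l_s(x_s,a_s)-L^*\Big\}, \tag{2}
$$
and the minimax regret is $R^*=V(\boldsymbol x_0)$. The principal example is
$$
\boldsymbol v^{\mathrm T}\boldsymbol K\boldsymbol v=\sum_{t=1}^{T+1}(v_t-v_{t-1})^2,\qquad v_0=v_{T+1}=0. \tag{3}
$$
This $\boldsymbol K$ is tridiagonal, with $2$ on the diagonal and $-1$ next to it.

## 3. Method

### 3.1. Offline Prediction and its Loss

By Eq. (1), the offline objective is $\hat{\boldsymbol a}^{\mathrm T}(\boldsymbol\Phi_T+\lambda\boldsymbol K)\hat{\boldsymbol a}-2\boldsymbol y_T^{\mathrm T}\hat{\boldsymbol a}+\sum_t d_t$. Its minimum is
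$$
L^*=\sum_{t=1}^T d_t-\boldsymbol y_T^{\mathrm T}\boldsymbol R_T\boldsymbol y_T,\qquad \boldsymbol R_T=(\boldsymbol\Phi_T+\lambda\boldsymbol K)^{-1}. \tag{4}
$$

### 3.2. Loss at One Time Point

Following KW, define for $t=T,\dots,1$
$$
\boldsymbol R_t=\begin{pmatrix}\boldsymbol A_t&\boldsymbol b_t\\ \boldsymbol b_t^{\mathrm T}&c_t\end{pmatrix},\qquad
\boldsymbol R_{t-1}=\boldsymbol A_t+\phi_t\boldsymbol b_t\boldsymbol b_t^{\mathrm T}, \tag{5}
$$
where $c_t$ is a scalar. Each step preserves positive definiteness. In our notation, the prediction and value asserted in their Theorem 1 are
$$
\alpha_t=\boldsymbol b_t^{\mathrm T}\boldsymbol y_{t-1},\qquad
W(\boldsymbol x_t)=\boldsymbol y_t^{\mathrm T}\boldsymbol R_t\boldsymbol y_t-\sum_{s\le t}d_s+\frac1{16}\sum_{s>t}c_s .
$$
Since $y_t^2=1/16$, Eq. (5) gives
$$
\boldsymbol y_{t-1}^{\mathrm T}\boldsymbol R_{t-1}\boldsymbol y_{t-1}-\boldsymbol y_t^{\mathrm T}\boldsymbol R_t\boldsymbol y_t=\phi_t\alpha_t^2-2y_t\alpha_t-\frac{c_t}{16}.
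$$
Thus, for either outcome $x_t$,
$$
l_t(x_t,\alpha_t)=W(\boldsymbol x_{t-1})-W(\boldsymbol x_t). \tag{6}
$$

### 3.3. Derivation of the Minimax Strategy

The largest value of $|\alpha_t|$ over all histories is $\|\boldsymbol b_t\|_1/4$. Therefore the condition
$$
\phi_t\|\boldsymbol b_t\|_1\le1\qquad(t=1,\dots,T) \tag{C}
$$
says that $|\phi_t\alpha_t|\le1/4$ after every history.

**Theorem 1** *Let $\boldsymbol K$ be any positive definite matrix and let $\xi_1,\dots,\xi_T$ be arbitrary.*

*(i) The strategy $a_t=\alpha_t$ has regret $\frac1{16}\sum_{t=1}^Tc_t$ on every binary sequence, and $V\le W$ at every history.*

*(ii) If (C) holds, then $V=W$ at every history, the unique optimal prediction is $\alpha_t$, and*
$$
R^*=\frac1{16}\sum_{t=1}^Tc_t .
$$

*(iii) If (C) fails, there is a history $\boldsymbol x_{t-1}$ at which $V<W$ and $\alpha_t$ is not optimal.*

**Proof** Write arbitrary predictions as $a_s=\alpha_s+\delta_s$. Expand Eq. (1) around $\alpha_s$ and sum Eq. (6) over $s>t$. Since $W(\boldsymbol x_T)=-L^*$ by Eq. (4), the payoff in Eq. (2) is
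$$
\sum_{s>t}l_s(x_s,a_s)-L^*=W(\boldsymbol x_t)+\sum_{s>t}\Big\{\phi_s\delta_s^2+2\delta_s(\phi_s\alpha_s-y_s)\Big\}. \tag{7}
$$

(i) The learner makes the last sum vanish by taking every $\delta_s=0$.

(ii) Let the adversary choose $y_s$ so that $\delta_sy_s\le0$. Since $|\phi_s\alpha_s|\le|y_s|$, each summand is at least $\phi_s\delta_s^2$. The payoff is therefore at least $W(\boldsymbol x_t)+\sum_{s>t}\phi_s\delta_s^2$. Together with (i), this gives the value and the uniqueness of the optimal prediction.

(iii) Let $t$ be the last round that violates (C), and choose a history with $\phi_t\alpha_t>1/4$. The argument for (ii) applies to all later rounds, so predicting $\alpha_t$ leads to the value $W(\boldsymbol x_{t-1})$. A small negative $\delta_t$ does strictly better, because it makes the $t$th summand negative for both outcomes. ∎

For a constant variational parameter, (C) follows directly from the recursion (5).

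**Lemma 1** *Suppose that $\phi_t=\phi$ for all $t$ and that $K_{ii}\ge\sum_{j\ne i}|K_{ij}|$ for all $i$, as is the case in Eq. (3). Then every row of every $\boldsymbol R_t$ has $\ell_1$ norm at most $1/\phi$. In particular, (C) holds for all $T$ and $\lambda$.*

**Proof** For $t=T$ we use the standard argument for diagonally dominant matrices (Varah, 1975). Looking at a coordinate where $|v_i|$ is largest shows that $\|(\phi\boldsymbol I+\lambda\boldsymbol K)\boldsymbol v\|_\infty\ge\phi\|\boldsymbol v\|_\infty$. Hence the $\ell_\infty$ operator norm of $\boldsymbol R_T$, which is its largest absolute row sum, is at most $1/\phi$.

If the claim holds for $\boldsymbol R_t$, its last row gives $\phi\|\boldsymbol b_t\|_1\le1$. In passing to $\boldsymbol R_{t-1}$, row $i$ loses the entry $b_{t,i}$ and gains the vector $\phi b_{t,i}\boldsymbol b_t^{\mathrm T}$, whose norm is at most $|b_{t,i}|$. So its norm does not increase. ∎

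This completes the proof of the main theorem. The rest of this section recovers the other theoretical results of KW.

### 3.4. Prediction Formula in a Special Case

Let $\boldsymbol K$ be given by Eq. (3), with $\xi_t$ still allowed to vary. Let $\boldsymbol K_t$ be the leading $t\times t$ block of $\boldsymbol K$, and let $\boldsymbol e_t$ be the last unit vector of $\mathbb R^t$. Put
$$
\boldsymbol M_t=\boldsymbol\Phi_t+\lambda\boldsymbol K_t=\begin{pmatrix}\boldsymbol M_{t-1}&-\lambda\boldsymbol e_{t-1}\\-\lambda\boldsymbol e_{t-1}^{\mathrm T}&\phi_t+2\lambda\end{pmatrix},\qquad
\boldsymbol z_t=\boldsymbol M_t^{-1}\boldsymbol e_t,\qquad h_t=\boldsymbol e_t^{\mathrm T}\boldsymbol z_t>0,
$$
and $h_0=0$. The first $t-1$ rows and the last row of $\boldsymbol M_t\boldsymbol z_t=\boldsymbol e_t$ give, in turn,
$$
\boldsymbol z_t=h_t\begin{pmatrix}\lambda\boldsymbol z_{t-1}\\1\end{pmatrix},\qquad \frac1{h_t}=\phi_t+2\lambda-\lambda^2h_{t-1}. \tag{8}
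$$
The next result is Theorem 2 of KW, without their assumption that $\xi_t$ is constant.

**Theorem 2** *We have $c_T=h_T$ and, for $2\le t\le T$,*
$$
\boldsymbol b_t=\lambda c_t\boldsymbol z_{t-1},\qquad c_{t-1}=h_{t-1}+\lambda^2h_{t-1}^2c_t(1+\phi_tc_t). \tag{9}
$$
*Moreover, $\boldsymbol R_t^{-1}=\boldsymbol M_t+\gamma_t\boldsymbol e_t\boldsymbol e_t^{\mathrm T}$ for $1\le t\le T$, where $\gamma_t=1/c_t-1/h_t$.*

**Proof** We claim that $\boldsymbol M_t\boldsymbol R_t$ agrees with $\boldsymbol I$ outside its last row. For $t=T$ the two matrices are equal, which also gives $c_T=h_T$. The claim for $t$ reads
$$
\boldsymbol M_{t-1}\boldsymbol A_t=\boldsymbol I+\lambda\boldsymbol e_{t-1}\boldsymbol b_t^{\mathrm T},\qquad \boldsymbol M_{t-1}\boldsymbol b_t=\lambda c_t\boldsymbol e_{t-1}.
$$
The second equation is the formula for $\boldsymbol b_t$. By Eq. (5), the two together yield
$$
\boldsymbol M_{t-1}\boldsymbol R_{t-1}=\boldsymbol I+\lambda(1+\phi_tc_t)\boldsymbol e_{t-1}\boldsymbol b_t^{\mathrm T},
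$$
which proves the claim for $t-1$. Multiplying by $\boldsymbol z_{t-1}^{\mathrm T}$ on the left and $\boldsymbol e_{t-1}$ on the right gives the formula for $c_{t-1}$.

Finally, $\boldsymbol R_t^{-1}-\boldsymbol M_t=(\boldsymbol I-\boldsymbol M_t\boldsymbol R_t)\boldsymbol R_t^{-1}$ is symmetric and vanishes outside its last row. It therefore equals $\gamma_t\boldsymbol e_t\boldsymbol e_t^{\mathrm T}$ for some $\gamma_t$. Multiplying by $\boldsymbol z_t^{\mathrm T}$ on the left and $\boldsymbol R_t\boldsymbol e_t$ on the right gives $h_t-c_t=\gamma_th_tc_t$. ∎

Eqs. (8) and (9) give the update
$$
\alpha_1=0,\qquad \alpha_{t+1}=\lambda c_{t+1}h_t\Big(\frac{\alpha_t}{c_t}+y_t\Big).
$$
Each prediction thus takes constant time after $O(T)$ preprocessing.

### 3.5. Upper and Lower Bounds of the Regret

**Theorem 3** *Let $\boldsymbol K$ be given by Eq. (3) and let $\phi_t=\phi$ for all $t$. For all $T\ge1$ and $\lambda>0$,*
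$$
\frac{T}{320D}\le R^*\le\frac{T}{16D},\qquad D=\max\Big\{\phi,\ \sqrt{\phi\lambda},\ \frac\lambda T\Big\}.
$$

The proof is in Appendix A. For a fixed variational parameter, it follows that the bound $O(T/\sqrt\lambda)$ of KW always holds. Their bound $\Omega(T/\sqrt\lambda)$, stated without a range for $\lambda$, holds exactly when $\lambda=\Omega(1)$ and $\lambda=O(T^2)$.

## 4. Example and Comparison

### 4.1. Example in which the Condition Fails

Section 3.3 of KW minimizes the maximum of two parabolas, namely $\phi a^2+|a-\alpha|/2$, by taking their crossing point $a=\alpha$. That point is the minimizer only if $|\phi\alpha|\le1/4$. The following example shows that this restriction matters even for the matrix in Eq. (3).

Take $T=6$, $\lambda=1/8$ and $\xi_6=0$, and let $\xi_1=\dots=\xi_5=\xi\to\infty$. Then $\phi_6=1/8$ and the other $\phi_s$ tend to zero, so $\boldsymbol M_6\to\frac18(\boldsymbol K+\boldsymbol e_6\boldsymbol e_6^{\mathrm T})$. The limit is invertible and maps $(1,2,\dots,6)^{\mathrm T}$ to $\frac{13}8\boldsymbol e_6$. Hence
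$$
\phi_6\|\boldsymbol b_6\|_1\to\frac{1+2+3+4+5}{13}=\frac{15}{13}>1,\qquad \phi_s\|\boldsymbol b_s\|_1\to0\quad(s\le5).
$$
For large finite $\xi$, Theorem 1(iii) and its proof give a history with $V(\boldsymbol x_5)<W(\boldsymbol x_5)$.

The formula for $R^*$ fails as well. Suppose that $V(\boldsymbol x_s)<W(\boldsymbol x_s)$ with $1\le s\le5$. After $\boldsymbol x_{s-1}$, take a small $\delta_s$ with the sign of $-y_s$. If the outcome is $x_s$, the strict gap absorbs the cost of this change. For the other outcome, the summand in Eq. (7) is negative, because $|\phi_s\alpha_s|<1/4$. Thus $V(\boldsymbol x_{s-1})<W(\boldsymbol x_{s-1})$, and repeating the step gives $R^*<\frac1{16}\sum_tc_t$.

### 4.2. Comparison with the Earlier Proof

The block expansion behind Eq. (6) also occurs inside the induction step of KW. Here it is summed before any optimization takes place, so that the value, the optimal strategy and the range of validity can all be read from Eq. (7). The table lists the changes.

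| Step | KW | This paper |
|---|---|---|
| Value and strategy | One-round minimax problem and backward induction on the value | Signs in Eq. (7) |
| Condition (C) | Needed but not addressed | Absolute row sums do not increase |
| Tridiagonal case | Hyperbolic formula for the inverse, closed form and limit of $h_t$, block inversion | Rows of $\boldsymbol M_t\boldsymbol z_t$ and $\boldsymbol M_t\boldsymbol R_t$ |
| Upper bound | Asymptotics of a fixed point given by nested radicals | Two one-line inductions |
| Lower bound | Unrolled recursion and a double integral | One test vector |

## 5. Conclusion

We derived the minimax theorem of Konagayoshi and Watanabe (2019) from a telescoping identity and showed that it is true precisely under condition (C). The condition holds for a constant variational parameter and any diagonally dominant penalty. When it fails, their strategy still has exactly the stated regret on every sequence, but a better strategy may exist. We have not determined the minimax strategy in that case. As in the original work, all guarantees concern the approximated loss.

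## Appendix A. Proof of Theorem 3

Theorem 1 and Lemma 1 give $R^*=\frac1{16}\sum_tc_t$. Put $\varepsilon=\sqrt{\phi/\lambda}$.

### A.1. Upper Bound

First, $\lambda h_t\le1/(1+\varepsilon)$ for all $t$. This holds for $t=0$, and Eq. (8) gives the induction step:
$$
\frac1{\lambda h_t}\ge2+\varepsilon^2-\frac1{1+\varepsilon}=1+\varepsilon+\frac{\varepsilon^3}{1+\varepsilon}\ge1+\varepsilon .
$$
Next, $g_t=\lambda c_t$ satisfies $g_t\le1/\varepsilon$. This holds for $g_T=\lambda h_T$, and Eq. (9) gives the induction step:
$$
g_{t-1}\le\frac1{1+\varepsilon}+\frac{g_t(1+\varepsilon^2g_t)}{(1+\varepsilon)^2}\le\frac{1+g_t}{1+\varepsilon}\le\frac1\varepsilon .
$$
Hence $c_t\le1/\sqrt{\phi\lambda}$. The same line shows that $g_{t-1}\le1+g_t$, and $g_T\le1$, so $c_t\le T/\lambda$. Lemma 1 gives $c_t\le1/\phi$. Thus $c_t\le1/D$ and $R^*\le T/(16D)$.

### A.2. Lower Bound

The recursion (5) never decreases a diagonal entry. By this fact and the Cauchy–Schwarz inequality, every nonzero $\boldsymbol v\in\mathbb R^T$ satisfies
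$$
c_t\ge(\boldsymbol M_T^{-1})_{tt}\ge\frac{v_t^2}{\boldsymbol v^{\mathrm T}\boldsymbol M_T\boldsymbol v}.
$$
Let $k=\lceil\min\{1/\varepsilon,\,T/4\}\rceil$. There are $T+2-2k\ge T/2$ indices $t$ with $k\le t\le T+1-k$. For each of them take $v_i=\max\{0,\,1-|i-t|/k\}$, which equals $1$ at $i=t$ and vanishes at $i=0$ and $i=T+1$. Then $\sum_iv_i^2\le\sum_iv_i=k$, and Eq. (3) gives $\boldsymbol v^{\mathrm T}\boldsymbol K\boldsymbol v=2/k$. Consequently,
$$
\frac1{c_t}\le\phi k+\frac{2\lambda}k\le\phi+\sqrt{\phi\lambda}+\max\Big\{2\sqrt{\phi\lambda},\,\frac{8\lambda}T\Big\}\le10D .
$$
The remaining $c_t$ are positive, so $R^*\ge\frac1{16}\cdot\frac T2\cdot\frac1{10D}=\frac T{320D}$. ∎
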